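\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{A Simpler Proof of the Exponential Lower Bound\\ of Knapsack under Adaptive Backtracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alekhnovich et al.\ introduced the BT model of backtracking and dynamic programming. They showed that an adaptive BT algorithm which solves simple Knapsack exactly, on $n$ items with a sufficiently large capacity $N$, has width $\Omega(2^{0.5n}/\sqrt n)$. Li and Liu raised the exponent from $0.5$ to $0.694-\epsilon$. We give a simpler proof of the theorem of Li and Liu, in which the adversary reveals all but two items and no parameters need to be optimized. It gives the stronger bound $\Omega(2^{0.811n})$ for every $N\ge 2n3^n$. A variant gives $2^{n-O(n^{1/3})}$ for every $N\ge 4n^23^n$, so for such capacities the optimal exponent in the adaptive model is $1$.
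\end{abstract}

\section{Introduction to the Backtracking model}

The BT model, also called the priority branching tree model, is due to Alekhnovich et al.\ \cite{ABBIMP}. It contains the priority algorithms of Borodin, Nielsen and Rackoff \cite{BNR} and the simple dynamic programs of Woeginger \cite{W}. An algorithm in this model reads the input items one at a time, in an order of preference that it chooses, and may pursue several decisions about each of them.

We recall the definitions in the form needed here. An instance consists of $n$ items from a domain $\mathcal D$. A solution gives each item a decision from $H=\{0,1\}$, and we identify it with the set of accepted items, namely those given $1$.

\begin{definition}
An \emph{adaptive BT algorithm} is specified, for $i=0,\dots,n-1$, by
\begin{itemize}
\item an ordering $r^i(x_1,\dots,x_i)$ of $\mathcal D$, which depends on the items read so far;
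\item a list $c^i(x_1,\dots,x_{i+1};a_1,\dots,a_i)$ of distinct elements of $H$, possibly empty, which also depends on the next item and on the earlier decisions.
\end{itemize}
\end{definition}

These functions are arbitrary and need not be efficiently computable. \emph{Fixed} algorithms, which use a single ordering throughout, are a special case. \emph{Fully adaptive} algorithms, whose orderings may also depend on the decisions, are not treated in this paper.

\begin{definition}
The \emph{computation tree} of the algorithm on an instance grows from a root with the empty label. Given a node labelled $(x_1,\dots,x_i;a_1,\dots,a_i)$ with $i<n$, let $x_{i+1}$ be the unread item of the instance that is first in $r^i(x_1,\dots,x_i)$. For each $a$ in $c^i(x_1,\dots,x_{i+1};a_1,\dots,a_i)$, the node has a child labelled $(x_1,\dots,x_{i+1};a_1,\dots,a_i,a)$.
\end{definition}

The algorithm \emph{solves} a problem if, on every instance, some node of depth $n$ carries an optimal solution. Its \emph{width} is the largest number of nodes at one depth, over all instances with $n$ items. As in \cite{LL}, a lower bound on time complexity means a lower bound on the width.

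\section{General lower bound strategy}

We use the game between Solver and Adversary from \cite{ABBIMP}, with a given adaptive BT algorithm as the Solver. The Adversary fixes a finite set $I$ of items and a number $m<n$ of rounds. It also fixes a set $F(P)\supseteq P$ of \emph{forbidden} values for each $P\subseteq I$, such that $F(P)\subseteq F(P')$ whenever $P\subseteq P'$.

Start with $P_0=\emptyset$. In round $i+1$ the Solver takes the element $x_{i+1}$ of $I\setminus F(P_i)$ that is first in $r^i(x_1,\dots,x_i)$, and we put $P_{i+1}=P_i\cup\{x_{i+1}\}$. Suppose that all $m$ rounds can be played, and write $P=P_m$. A set $Q\subseteq P$ is \emph{indispensable} if there is a set $R\subseteq I\setminus F(P)$ of $n-m$ items such that $Q\cup R$ is the only optimal solution of the instance $P\cup R$.

\begin{lemma}\label{game}
If the algorithm solves the problem, its width is at least the number of indispensable sets.
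\end{lemma}

\noindent\emph{Proof}: Consider any instance $P\cup R$ with $R\subseteq I\setminus F(P)$. For $i<m$, its items outside $P_i$ all lie in $I\setminus F(P_i)$, so $x_{i+1}$ is the first of them in $r^i(x_1,\dots,x_i)$. By induction, the algorithm begins by reading $x_1,\dots,x_m$, and its tree down to depth $m$ is the same for all such $R$. For each indispensable $Q$, this common tree must have a node of depth $m$ that accepts exactly $Q$. \hfill$\Box$

\section{Lower Bound of Knapsack}

Write $\sigma(A)$ for the sum of the numbers in $A$.

\begin{description}
\item[Simple Knapsack Problem $(n,N)$.] The capacity $N$ is a positive integer, and the algorithm may depend on both $n$ and $N$.
\begin{itemize}
\item Input: $n$ items, each a non-negative integer.
\item Output: a subset $S$ of the items with $\sigma(S)\le N$ and $\sigma(S)$ as large as possible.
\end{itemize}
\end{description}

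This is Knapsack with profits equal to weights, so its lower bounds also hold for general Knapsack. All the instances constructed below have distinct positive items.

For large $N$, Alekhnovich et al.\ \cite{ABBIMP} proved the width bound $\binom{n/2}{n/4}=\Omega(2^{0.5n}/\sqrt n)$. Li, Liu, Peng, Sun and Zhu \cite{LLPSZ} reached the exponent $2/3-\epsilon$ by changing the parameters of that proof. Li and Liu \cite[Theorem 2]{LL} then optimized the parameters and obtained the following, which is the best earlier bound known to us.

\begin{theorem}[Li and Liu]\label{old}
Let $\epsilon>0$, and let $N$ be sufficiently large in terms of $n$ and $\epsilon$. Every adaptive BT algorithm that solves simple Knapsack $(n,N)$ has width
\[
\Omega(2^{(0.694-\epsilon)n}/\sqrt n).
\]
\end{theorem}

In \cite{LL} the condition on $N$ appears in the proof. The inequalities there require $N>Cn3^n$, where $C$ grows without bound as the parameters approach their optimal values.

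The three earlier proofs share one plan. They reveal $\beta n$ items and show that every subset of $\gamma n$ of them is indispensable. Such a subset may have almost no weight, so linearly many items are held back to complete it. All but two of these are produced by a second greedy process, which avoids new forbidden values while steering a running average. A final pair then makes the sum exactly $N$.

We keep the forbidden values and the final pair, both of which come from \cite{ABBIMP}. Our change is to bound the items away from zero and to select subsets \emph{by weight instead of by size}, so that the final pair alone completes them. These subsets are counted by the permutation argument of Lubell \cite{L}. The second greedy process and the optimization over $\beta$ and $\gamma$ both disappear, and the result implies Theorem~\ref{old}.

\begin{theorem}\label{main}
Let $n\ge6$ and $N\ge 2n3^n$. Every adaptive BT algorithm that solves simple Knapsack $(n,N)$ has width at least
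\[
\binom{n-2}{\lfloor (n-2)/4\rfloor}=\Omega(2^{0.811n}).
\]
\end{theorem}

\noindent\emph{Proof}: Put $m=n-2$ and $k=\lfloor m/4\rfloor$, and define the real number $M$ by $N=(6k+5)M$. Since $6k+5\le 2n$, we have $M\ge3^n$. Play $m$ rounds with
\[
I=[2M,6M]\cap\mathbb Z,\qquad
F(P)=\{\sigma(A)-\sigma(B):A,B\subseteq P\cup\{N\}\}.
\]
At most $3^{m+1}\le M/3$ values are forbidden, so all rounds can be played. Also $N\notin P$, because $N$ is forbidden from the start. Moreover,
\begin{equation}\label{distinct}
\text{distinct subsets of $P\cup\{N\}$ have distinct sums.}
\end{equation}
Indeed, if adding an item $x$ created the first coincidence $x+\sigma(B)=\sigma(A)$, then $x$ would have been forbidden.

Call $Q\subseteq P$ \emph{good} if
\[
6(k-1)M<\sigma(Q)\le 6kM.
\]

\emph{Every good set is indispensable.} The remaining capacity $v=N-\sigma(Q)$ lies in $[5M,11M)$. The integers $b$ with $v/2<b\le(v+M)/2$ therefore give at least $\lfloor M/2\rfloor>M/3$ disjoint pairs $\{b,v-b\}\subseteq I$. One of these pairs, say $R$, misses $F(P)$, and $\sigma(Q\cup R)=N$.

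Let $S\subseteq P\cup R$ be any set of sum $N$. The number
\begin{equation}\label{rest}
\sigma(S\cap R)=N-\sigma(S\cap P)
\end{equation}
is nonzero by (\ref{distinct}), and it belongs to $F(P)$. So $S\cap R$ is neither empty nor a single item. Hence $S\supseteq R$ and $\sigma(S\cap P)=\sigma(Q)$, and (\ref{distinct}) gives $S=Q\cup R$.

\emph{There are at least $\binom mk$ good sets.} Add up the items of $P$ in any order. The running sum rises from $0$ to at least $2mM>6kM$, in steps of at most $6M$. Thus each of the $m!$ orderings has a good prefix, namely its longest prefix of sum at most $6kM$. Since the items lie in $[2M,6M]$, a good set $Q$ satisfies $k\le|Q|\le3k\le m-k$. It is therefore a prefix of only $|Q|!\,(m-|Q|)!\le k!\,(m-k)!$ orderings, and the count follows.

By Lemma~\ref{game}, the width is at least $\binom mk\ge\binom{4k}{k}$. By Stirling's formula, the last number is $\Theta((256/27)^k/\sqrt k)$, and $\frac14\log_2(256/27)>0.811$. \hfill$\Box$

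\section{Optimal Exponent for Knapsack}

The proof of Theorem~\ref{old} is complete and does not depend on this section. Li et al.\ \cite{LLPSZ} asked for the best lower bound for Knapsack in the adaptive BT model. The algorithm that always pursues both decisions has width $2^n$. We can match its exponent by holding back $s$ items instead of two, since this allows a narrower interval $I$.

\begin{theorem}\label{opt}
Let $n\ge8$ and $N\ge4n^23^n$. Every adaptive BT algorithm that solves simple Knapsack $(n,N)$ has width at least $2^{n-O(n^{1/3})}$, where the implied constant is absolute.
\end{theorem}

\noindent\emph{Proof}: Put
\[
s=\lfloor n^{1/3}\rfloor\ge2,\qquad m=n-s,\qquad
k=\Big\lfloor\frac{(s-1)m}{2s}\Big\rfloor\ge1.
\]
Define $M$ by $N=\big((2k-1)(s+1)+2s^2\big)M$. The coefficient of $M$ is at most $sm+2s^2\le2sn$, so $M\ge2(n/s)3^n\ge2s^23^n$. Let $U=2(s+1)M$, and play $m$ rounds with $I=[2(s-1)M,U]\cap\mathbb Z$ and the same rule $F$ as before. Again $|F(P)|\le3^{m+1}<|I|$, all rounds can be played, and (\ref{distinct}) holds.

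Call $Q\subseteq P$ good if $(k-1)U<\sigma(Q)\le kU$. Every item is at most $U$, and $\sigma(P)\ge2(s-1)mM\ge4skM>kU$, so every ordering of $P$ has a good prefix. A good set satisfies
\[
k\le|Q|\le\frac{s+1}{s-1}\,k\le m-k.
\]
As before, there are at least $\binom mk$ good sets.

Fix a good set $Q$ and let $v=N-\sigma(Q)$. As $N=(k-\frac12)U+2s^2M$, we have $|v/s-2sM|\le U/(2s)\le3M/2$. Hence $I$ contains every integer within $M/2$ of $v/s$. For $t\in\{1,\dots,3^n\}$, define
\[
y_i=\lfloor v/s\rfloor+it\quad(1\le i<s),\qquad y_s=v-(y_1+\dots+y_{s-1}).
\]
Then $v/s<y_1<\dots<y_{s-1}\le v/s+st$. The mean of all $s$ numbers is $v/s$, so $v/s-s^2t\le y_s<v/s$. Since $s^2t\le M/2$, the set $R=\{y_1,\dots,y_s\}$ consists of $s$ distinct elements of $I$, and $\sigma(Q\cup R)=N$.

For each nonempty proper subset $J$ of $\{1,\dots,s\}$, the sum $\sum_{i\in J}y_i$ is strictly monotone in $t$. It increases if $s\notin J$, and otherwise it is $v$ minus an increasing sum. It therefore lies in $F(P)$ for at most $3^{m+1}$ values of $t$. As $(2^s-2)3^{m+1}<3^{s-1}3^{m+1}=3^n$, we can choose $t$ so that no nonempty proper subset of $R$ has its sum in $F(P)$. In particular, $R\subseteq I\setminus F(P)$.

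If $S\subseteq P\cup R$ has sum $N$, the number in (\ref{rest}) is again a nonzero element of $F(P)$. This forces $S\supseteq R$, and then $S=Q\cup R$ by (\ref{distinct}). So every good set is indispensable, and the width is at least $\binom mk$.

Finally, let $h$ be the binary entropy function. We use the standard estimates $\binom mk\ge2^{mh(k/m)}/(m+1)$ and $h(\frac12-\delta)=1-O(\delta^2)$. Since $k/m=\frac12-O(1/s)$, they give
\[
\log_2\binom mk\ge n-s-O(n/s^2)-\log_2(m+1)=n-O(n^{1/3}).
\]
This proves the theorem. \hfill$\Box$

\section{Discussion and Future Work}

For $N\ge4n^23^n$, the least width of an adaptive BT algorithm that solves simple Knapsack lies between $2^{n-O(n^{1/3})}$ and $2^n$. The loss in the lower bound has two sources: $s$ items are held back, and the size of a good set may differ from $m/2$ by order $n/s$. We do not know whether the true width is within a polynomial factor of $2^n$.

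Like Theorem~\ref{old}, our results rely on all branches reading the same items, which is used in Lemma~\ref{game}. They make no claim about fully adaptive BT algorithms or about algorithms outside the BT model. It would be interesting to know whether the optimal exponent is also $1$ in the fully adaptive model.

\end{document}
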